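# Recharging Bandits with Shared Cravings

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the recharging bandits model of Immorlica and Kleinberg, pulling an arm leaves the other arms untouched. We ask what can be computed when payouts accrue to sets of arms, and a pull drains every set containing it. We give a PTAS when the sets form a taxonomy of any depth, or any family of intervals, and we show that two taxonomies make the problem APX-hard. The PTAS rests on a structure theorem: some permuted van der Corput sequence of bounded base is always nearly optimal.**

*Variety is the spice of life.*

## I. Introduction

A diner who had sushi last night is tired of more than one restaurant. She is somewhat tired of sushi, of Japanese food and of Asian food, and each appetite returns at its own pace. In the same way, a playlist must space out songs, artists and genres.

Immorlica and Kleinberg [10] model returning appetite by letting an arm's payout grow concavely with the time since its last pull. Their main result is a PTAS for the planning problem, called Recurrent Scheduling. Their arms interact only by competing for time steps. Does a PTAS still exist when arms also share what they recharge?

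To pose the question, we attach payout functions to sets of arms, called *cravings*. A pull *serves* each craving $S$ containing the arm and collects $H_S(t)$, where $t$ is the time since $S$ was last served. A *taxonomy* is a family of cravings in which any two are nested or disjoint. Recurrent Scheduling is the case of singletons.

The PTAS of [10] enumerates schedules for the few arms that are pulled often. For the rest it solves a concave relaxation and applies *interleaved rounding*, which merges randomly shifted arithmetic progressions. This loses almost nothing when frequencies are small. With shared cravings, both the rounding and the relaxation lose a constant factor.

**Example I.1.** *There are $r$ cuisines with $r$ restaurants each, and each cuisine has $H_S(t)=\min\{t,r\}$. Rotating through the cuisines earns $r$ per step. Interleaved rounding of uniform frequencies repeats a random ordering of the restaurants. A window of $r$ steps then misses a given cuisine with probability tending to $1/e$, and that fraction of the value is lost.*

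**Example I.2.** *There are $2K$ disjoint pairs $\{a,b\}$, each with*
$$H_{\{a\}}(t)=\min\{t,3K\},\qquad H_{\{b\}}(t)=K\min\{t,1\},\qquad H_{\{a,b\}}(t)=\min\{t,2K\}.$$
*If all cravings could be evenly spaced at frequencies $x_a=\frac1{3K}$ and $x_b=\frac1{6K}$, the value would be $13K/3$. Now consider a gap of length $g$ ending in a pull of $a$ and containing $r$ pulls of $b$. During it the pair earns at most*
$$\min\{g,3K\}+rK+\min\{g,2K(r+1)\}\le g+2K(r+1).$$
*Summing over gaps and pairs bounds the value by $4K$. (By Lemma II.1, it suffices to consider periodic schedules that pull every arm.) So a $1/13$ fraction is lost, however small the frequencies are.*

Arithmetic conflicts, which [10] could confine to a bounded number of arms, thus arise at every time scale. A deep taxonomy also chains these scales together.

*An approximation scheme:* Our main result is a PTAS whenever the cravings are intervals in a given order of the arms (Theorem IV.1). This includes every taxonomy. The best guarantee we know from earlier methods is the factor $1-1/e$ of independent rounding.

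The algorithm searches over *digit schedules*. Such a schedule reads the digits of the current time, least significant first, and permutes each digit according to those already read. The resulting point of $[0,1)$ selects an arm. We prove that digit schedules with bases depending only on $\varepsilon$ can imitate any schedule, for all intervals and all concave payouts at once. A dynamic program then finds a good one.

The difficulty is that one permutation must imitate the given schedule across a wide range of scales, although that schedule may crowd its pulls together. We assemble the permutation from independent snapshots of the schedule. Each point may move only within a region that its own snapshot overcrowds. Such regions rarely touch the boundary of a fixed craving or time window, yet they leave enough room to apply Hall's theorem.

*Beyond intervals:* When arms are points in a space of fixed dimension, the scheme handles arbitrary cravings, provided each may be served from slightly outside (Theorem V.1). In contrast, two taxonomies, say cuisine and location, rule out a PTAS unless P = NP (Theorem VI.1).

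*Rounding:* For intervals, the golden ratio schedule recovers $6/7$ of the concave relaxation (Theorem III.2). Even for singletons this improves the factor $1-\frac1{2e}\approx0.816$ of [10], whose authors raised the possibility of a better rounding.

Throughout, the payout functions are known. Our work relates to two lines of research.

*Bandits with recovery:* Later papers drop concavity and allow several pulls per step [18, 19], or assign a submodular reward to the arms pulled together [17]. In all of them each arm recovers separately. Tree-structured similarity without recharging is studied in [5]. Kleinberg and Mishra [13] prove Recurrent Scheduling NP-hard and give a PTAS for pinwheel scheduling, again by isolating a bounded number of frequent tasks.

*Periodic scheduling and low-discrepancy sequences:* In combinatorial bamboo trimming [15] one action resets several elements, but the goal is to minimize the maximum height. The golden ratio schedule is due to Itai and Rosberg [11] and is analyzed for other objectives in [2, 12]. Permuted van der Corput sequences go back to Faure [6], nested permutations to Owen [16], and trees of residue classes are standard in perfectly periodic scheduling [3]. Our proof borrows random shifting [1, 9] and the stopping intervals of Calderón and Zygmund [4].

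## II. Model

There are arms $1,\dots,n$ and a list of $N$ nonempty cravings. Each $H_S:\mathbb Z_{\ge0}\to\mathbb Q_{\ge0}$ is non-decreasing, concave and efficiently computable, with $H_S(0)=0$. A schedule pulls at most one arm per step, and all cravings count as served at time $0$. Its value $v(\sigma)$ is the limit superior of its average payout. The supremum of these values is OPT.

In an *interval instance*, each craving consists of consecutive arms. Numbering the leaves of a taxonomy depth-first makes it an interval instance.

Concavity gives weights $w_{S,\ell}\ge0$, for $\ell\in\{1,2,\dots,\infty\}$, such that $H_S(t)=\sum_\ell w_{S,\ell}\min\{t,\ell\}$. For a periodic schedule $\sigma$, let $c_\sigma(S,\ell)$ be the fraction of windows of $\ell$ consecutive steps in which $S$ is served. Let $c_\sigma(S,\infty)$ indicate whether $S$ is ever served. A service after a gap of $g$ is the first service in exactly $\min\{g,\ell\}$ windows, so
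$$v(\sigma)=\sum_{S,\ell}w_{S,\ell}\,c_\sigma(S,\ell).\tag{1}$$
In particular, extra services never hurt.

**Lemma II.1.** *Let $q\ge4$ and $T_0\ge qn$ be integers. Some schedule of period $T_0$ pulls every arm, is idle on at least a $1/q$ fraction of steps, and has value at least $(1-3/q)\mathrm{OPT}$.*

*Proof:* Let $L=T_0-n-\lceil T_0/q\rceil\ge(1-3/q)T_0$. For a word $u$ of length $L$, let $V(u)$ be the payout from playing $u$ at the start, plus $\sum_S H_S(t_S)$, where $t_S$ is the time since $S$ was served when $u$ ends.

Cut any schedule into words of length $L$. Since each $H_S$ is subadditive, the payout is at most the sum of $V$ over these words. Hence some $u$ has $V(u)\ge L\cdot\mathrm{OPT}$. Follow $u$ by one pull of each arm and then by idle steps. Repeating this word earns at least $V(u)$ per period. ∎

## III. Concave Relaxation

A *frequency vector* is a vector $x\ge0$ with $\sum_i x_i\le1$. Write $x(S)=\sum_{i\in S}x_i$ and, with $\infty\cdot0=0$, define
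$$R(x)=\sum_{S,\ell}w_{S,\ell}\min\{1,\ell x(S)\}.$$
For singletons, maximizing $R$ is the relaxation of [10].

**Lemma III.1.** *Every instance satisfies $(1-1/e)\sup_xR(x)\le\mathrm{OPT}\le\sup_xR(x)$.*

*Proof:* A periodic schedule with frequencies $x$ has $c_\sigma(S,\ell)\le\min\{1,\ell x(S)\}$. With Lemma II.1, this gives the upper bound. For the lower bound, repeat a word of $L$ independent draws from $x$. As $L\to\infty$, the expectation of $c_\sigma(S,\ell)$ increases to $1-(1-x(S))^\ell\ge(1-1/e)\min\{1,\ell x(S)\}$. ∎

Let $\alpha=(\sqrt5-1)/2$. The *golden ratio schedule* lays arcs of lengths $x_1,\dots,x_n$ consecutively on $\mathbb R/\mathbb Z$. At time $t$ it pulls the arm, if any, whose arc contains $t\alpha$.

**Theorem III.2.** *In an interval instance, the golden ratio schedule has value at least $\frac67R(x)$.*

*Proof:* A craving with $y=x(S)>0$ occupies an arc of length $y$. By equidistribution its waiting times are bounded, and (1) holds with $c(S,\ell)=\sum_g\min\{g,y\}$ for finite $\ell$. Here $g$ ranges over the $\ell$ spacings between the points $0,\alpha,\dots,(\ell-1)\alpha$ on the circle. Since $\min\{g,y\}\ge\min\{1,\ell y\}\min\{g,1/\ell\}$, it suffices to show
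$$\Lambda:=\sum_g(g-1/\ell)^+=\sum_g(1/\ell-g)^+\le1/7.$$
For $\ell=1,2,3,4$ the values are $0,\ 0.118\ldots,\ 0.097\ldots,\ 0.131\ldots$.

Otherwise $F_{i+1}\le\ell<F_{i+2}$ for some $i\ge4$, where $F_1=F_2=1,\dots$ are the Fibonacci numbers. By the three-distance theorem [14], the spacings are $\alpha^{i-1},\alpha^i,\alpha^{i+1}$, with multiplicities $F_{i+2}-\ell$, $\ell-F_i$ and $\ell-F_{i+1}$. Binet's formula gives $1<F_{i+2}\alpha^{i-1}\le13\alpha^4<1.897$ and $0.44<F_{i+1}\alpha^{i+1}<1$.

If $1/\ell\ge\alpha^i$, the AM–GM inequality yields
$$\Lambda=(F_{i+2}-\ell)(\alpha^{i-1}-1/\ell)\le(\sqrt{1.897}-1)^2<1/7.$$
If $1/\ell<\alpha^i$, it yields $\Lambda=(\ell-F_{i+1})(1/\ell-\alpha^{i+1})\le(1-\sqrt{0.44})^2<1/7$. ∎

## IV. Polynomial-Time Approximation Scheme

**Theorem IV.1.** *For every fixed $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm finds a periodic schedule of value at least $(1-\varepsilon)\mathrm{OPT}$ in any interval instance.*

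For use in §V, we allow the order of the arms to vary. Add labels $0$ and $n+1$, which mean "idle" and come first and last in every order. An order is *$\Delta$-compact for $x$* if every craving $S$ is a union of at most $\Delta$ intervals, and the smallest interval $\bar S\supseteq S$ satisfies $x(\bar S)\le\Delta x(S)$. The order of an interval instance is $1$-compact for every $x$.

**Definition IV.2.** *Let $1=P_0\mid P_1\mid\dots\mid P_h=T$, with* bases *$B_j=P_{j+1}/P_j$. Consider the tree of height $h$ whose nodes at depth $j$ have children $0,\dots,B_j-1$. The* block *of the root is $[0,1)$, and the children of a node split its block equally from left to right. A* digit schedule *consists of:*

1. *A permutation $\pi$ of the children of each internal node. The root owns all time steps. A node owning $\rho+P_j\mathbb Z$, with $0\le\rho<P_j$, gives child $u$ the class $\rho+P_j\pi(u)+P_{j+1}\mathbb Z$.*
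2. *An order of the labels and a non-decreasing map $\lambda$ from $[0,1]$ to labels, constant on leaf blocks, with $\lambda(0)=0$ and $\lambda(1)=n+1$. Each leaf plays its label at the steps it owns.*

We credit each craving at a single node. A node with block $[b,b')$ *encloses* $S$ if all of $S$ is strictly between $\lambda(b)$ and $\lambda(b')$. It *lies in* $S$ if every label from $\lambda(b)$ to $\lambda(b')$, inclusive, belongs to $S$. When $\nu$ encloses $S$, let $A(\nu,S)$ be the set of steps owned by those children of $\nu$ that lie in $S$. All these steps serve $S$.

Nodes with disjoint blocks cannot both enclose $S$. Moreover, if a child of $\nu$ encloses $S$, then no child of $\nu$ lies in $S$. So $A(\nu,S)$ can be nonempty only at the deepest enclosing node. Let $\hat c(S,\ell)$ be the fraction of $\ell$-windows meeting that set.

**Definition IV.3.** *The* certified value *of a digit schedule is $\hat v=\sum_{S,\ell}w_{S,\ell}\hat c(S,\ell)$. The* credit *of a node $\nu$ is the sum, over the cravings $S$ it encloses, of the average payout from serving $S$ exactly at the steps $A(\nu,S)$.*

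By (1), the certified value is the sum of all credits, and it is at most the true value.

**Theorem IV.4.** *Let $q\ge\max\{32,\Delta\}$ be an integer and $B^*=2^{(4q)^{q+1}}$. Suppose $\sigma$ has period $T_0$, a power of two, pulls every arm, and is idle on at least a $1/q$ fraction of steps. Fix an order that is $\Delta$-compact for its frequency vector $x$. There is a random digit schedule with this order, bases at most $B^*$ and period at most $B^*T_0$, such that for all $S$ and $\ell$,*
$$\mathbb E\,\hat c(S,\ell)\ge c_\sigma(S,\ell)-\frac{40}q\min\{1,\ell x(S)\}.$$

The construction draws $k$ and then $s$ uniformly from
$$k\in\{q(4q)^i:0\le i<q\},\qquad s\in\{m+1,\dots,2m\},\quad\text{where } m=qk.\tag{2}$$
It sets $P_j=2^{s+(j-1)m}$ for $j\ge1$ and stops at the first $P_h=T$ exceeding $T_0$. All bases are between $2^m$ and $2^{2m}\le B^*$. Put
$$\delta=2^{-k},\qquad D=2^{2k},\qquad G=2^{8k}.$$
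Since $k\ge q\ge32$, we have $2m+1\le2^k$ and $9q^2\le2^{k/2}$.

The following lemma moves random points to distinct positions while rarely disturbing any fixed position.

**Lemma IV.5.** *Let $U$ be a dyadic interval of at most $2^{2m}$ integers. Let $X_1,\dots,X_G$ be independent random multisets in $U$, in each of which every element has expected multiplicity at most $(1-\delta)/G$. Call a dyadic interval $J\subseteq U$* $r$-heavy *if $|X_r\cap J|>D|J|/G$. Discard $X_r$ if $U$ is $r$-heavy. Otherwise, define the* range *of a point of $X_r$ as the largest $r$-heavy interval containing it. Then:*

1. *For fixed $u\in U$ and $r$, the probability that $u$ belongs to an $r$-heavy interval is at most $\delta$.*
2. *With probability at least $1-2|U|\exp(-2^{2k-1})$, the remaining points can be moved to distinct positions, each within its range.*

*Proof:* Ranges exist because $D<G$ makes every occupied singleton heavy. At most $2m+1$ dyadic intervals contain $u$. By Markov's inequality each is $r$-heavy with probability at most $1/D$, which proves the first part.

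Fix a dyadic $J$, and let $Z_r$ count the remaining points of $X_r$ whose range is contained in $J$. These points are in $J$, so $\mathbb E\sum_rZ_r\le(1-\delta)|J|$.

The distinct ranges $J'$ of $X_r$ are disjoint. Each has a parent that is not $r$-heavy, so it holds at most $2D|J'|/G$ points of $X_r$. Thus $0\le Z_r\le2D|J|/G$. The $Z_r$ are independent, and Hoeffding's inequality gives
$$\Pr\Big[\sum_rZ_r>|J|\Big]\le\exp\Big(-\frac{\delta^2G}{2D^2}\Big)=\exp(-2^{2k-1}).$$
There are fewer than $2|U|$ choices of $J$. If none of these events occurs, Hall's condition holds, because any union of ranges is the disjoint union of its maximal members. ∎

*Proof of Theorem IV.4:* We first construct the schedule and then analyze one pair $(S,\ell)$.

*Labels.* Draw $z$ uniformly from $\{1,\dots,T/P_1\}$. Among $T$ consecutive steps of $\sigma$, label $z$ idle steps $0$ and the other idle steps $n+1$. This is possible because $P_1\ge q$. Sort all $T$ steps by label and match them to the leaves from left to right. This defines $\lambda$. Extend the matching periodically, so that every step of $\sigma$ has a leaf.

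*Permutations.* Fix a node $\nu$ at depth $j$. Consider a $B_j\times B_j$ grid whose rows are its children. A *snapshot* is drawn by choosing $\theta$ uniformly modulo $T$. For each $0\le t<P_{j+1}$ such that the leaf of step $\theta+t$ is in the subtree of a child $u$, put a point in row $u$ and column $\lfloor t/P_j\rfloor$. Every cell receives $1/B_j$ points in expectation.

Split the columns into $G$ equal bands. If $j\ge1$, split the rows likewise; at the root, all rows form one band. A *tile* is the product of a row band and a column band. Fill each tile from its own independent snapshot, and independently empty it with probability $\delta$.

Apply Lemma IV.5 to the row coordinates in each row band, with one multiset per tile. If $j\ge1$, also apply it to the column coordinates of the same points in each column band. At the root, columns are already distinct and are left alone. Drop any point discarded in either application.

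The probability that some application at $\nu$ fails is at most $4B_j\exp(-2^{2k-1})\le\delta$. If none fails, the moved points have distinct rows and distinct columns, and we extend them to a permutation $\pi$ from rows to columns. Otherwise $\pi$ is arbitrary.

*Choice of scale.* Fix $S$ and $\ell$. Put $y=x(S)$, $a=\ell y$ and $c=c_\sigma(S,\ell)\le\min\{1,a\}$. Call $(k,s)$ *bad* if either

- $2^{-2m}<a<2^{-k/2}$, or
- $1/y$ or $\ell$ is within a factor $2^{9k}$ of some $P_i$ with $i\ge1$.

The intervals $(k/2,2qk)$ are disjoint for the $q$ choices of $k$, so the first event has probability at most $1/q$. Since $s$ is uniform modulo $m$, the second has probability at most $2(18k+1)/m\le38/q$. It therefore suffices to show, for each $(k,s)$ that is not bad,
$$\mathbb E\,\hat c(S,\ell)\ge c-\min\{1,a\}/q.\tag{3}$$

Define $j$ by $P_j\le1/y<P_{j+1}$. We have $j<h$ because $y\ge1/T_0$. Also $yP_{j+1}\ge2^{9k}$, and $yP_j\le2^{-9k}$ if $j\ge1$.

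*Choice of node.* If $j=0$, let $\nu$ be the root. If $j\ge1$, the row bands at depth $j$ cut $[0,1)$ at the multiples of $1/(GP_j)$. The interval $\lambda^{-1}(\bar S)$ has length at most $\Delta y$. Because of $z$, its left endpoint is uniform among the multiples of $1/T$ modulo $1/(GP_j)$. So its closure meets a band boundary with probability at most
$$(\Delta y+1/T)GP_j\le2\Delta\delta.$$
Fix $z$ for which this does not happen. Then a node $\nu$ at depth $j$ encloses $S$, and $\lambda^{-1}(\bar S)$ is inside one of its row bands.

Each of the at most $\Delta$ intervals forming $S$ labels a run of leaves. Call the rows containing the first and last leaf of a run *borders*. Every row strictly between the two borders of a run lies in $S$. Hence $A=A(\nu,S)$ has density at least
$$y-2\Delta/P_{j+1}\ge(1-2\Delta\delta)y>0.$$

*Short windows.* If $a\le2^{-2m}$, then $\ell<2^{-2m}P_{j+1}\le P_j$. No window contains two steps of $A$, so $\hat c\ge(1-2\Delta\delta)a$. Averaging over $z$ gives $\mathbb E\hat c\ge(1-4\Delta\delta)a$, which implies (3).

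*Other windows.* Now $a\ge2^{-k/2}$. If $\ell\ge P_{j+1}$, then $\hat c=1$, since $A$ has period $P_{j+1}$.

Otherwise $\ell\le2^{-9k}P_{j+1}$. Translate $A$ so that $\nu$ owns $P_j\mathbb Z$, and take $W=[t,t+\ell)$ with $t$ uniform in $\{0,\dots,P_{j+1}-1\}$. Call columns $\lfloor t/P_j\rfloor$ and $\lfloor(t+\ell-1)/P_j\rfloor$ borders as well. They are in the same column band with probability at least $1-\delta$.

Fix such a $t$, and consider the tile formed by this column band and the row band of $S$. With probability $c$, its snapshot contains a point from a step of $\theta+W$ that serves $S$. Except with probability $(2\Delta+4)\delta$, the following also hold:

- the tile is not emptied;
- no application of Lemma IV.5 at $\nu$ fails;
- no border belongs to an interval that is heavy for this tile.

In that case the point is not discarded. Its ranges are heavy, so they avoid the borders. It therefore ends in a row $u$ strictly between the two borders of its run. Its column $\pi(u)$ is strictly between the column borders, or unchanged if $j=0$. So child $u$ lies in $S$ and $P_j\pi(u)\in W$. In other words, $W$ meets $A$.

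Averaging over $t$ and $z$, we obtain in both cases
$$\mathbb E\hat c\ge c-(4\Delta+5)\delta\ge c-9q2^{-k}\ge c-2^{-k/2}/q,$$
which implies (3). ∎

It remains to maximize the certified value. A *cut* of an order is a pair $(E,i)$, where $E$ is the set of labels before $i$. Write $(E,i)\le(E',i')$ if the pairs are equal or $E\cup\{i\}\subseteq E'$. Algorithm 1 takes a list $\mathcal C$ of cuts, possibly from many orders.

> **Algorithm 1** Approximation scheme for shared cravings
>
> 1. Set $q=\max\{\Delta,\lceil67/\varepsilon\rceil\}$. Let $T_0$ be the least power of two with $T_0\ge qn$.
> 2. For each $(k,s)$ in (2), form $P_0,\dots,P_h$ and set $f_h\equiv0$. For $j=h-1,\dots,0$ and all $\gamma\le\gamma'$ in $\mathcal C$, compute
> $$f_j(\gamma,\gamma')=\max\Big\{\mathrm{credit}_j(\pi,\gamma_0,\dots,\gamma_{B_j})+\sum_{u<B_j}f_{j+1}(\gamma_u,\gamma_{u+1})\Big\}.$$
> The maximum is over permutations $\pi$ and chains $\gamma=\gamma_0\le\dots\le\gamma_{B_j}=\gamma'$ in $\mathcal C$. The credit is that of a depth-$j$ node with permutation $\pi$ whose child $u$ has cuts $\gamma_u,\gamma_{u+1}$ at the ends of its block.
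> 3. Choose $(k,s)$ maximizing $f_0\big((\emptyset,0),(\{0,\dots,n\},n+1)\big)$ and trace back the choices. A leaf with left cut $(E,i)$ receives label $i$.

**Proposition IV.6.** *Suppose that for every $x$, the list $\mathcal C$ contains all cuts of some order that is $\Delta$-compact for $x$. For fixed $\varepsilon$ and $\Delta$, Algorithm 1 returns a $(1-\varepsilon)$-approximation in time $|\mathcal C|^{O(B^*)}\mathrm{poly}(n,N)$.*

*Proof:* The labels strictly between cuts $(E,i)\le(E',i')$ are $E'\setminus(E\cup\{i\})$. Including the ends gives $(E'\cup\{i'\})\setminus E$. So each credit is determined by the listed arguments. It is computed by summing $H_S$ over at most $B_j$ gaps per craving, and the time bound follows.

The cuts in any solution of the recurrence form a chain, so they are cuts of one common order. The solution is thus a digit schedule, and its objective is its certified value. Conversely, the recurrence considers every digit schedule with these bases whose cuts are in $\mathcal C$.

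Apply Theorem IV.4 to the schedule $\sigma$ of Lemma II.1. By (1) and Lemma III.1,
$$\mathbb E\hat v\ge v(\sigma)-\frac{40}qR(x)\ge\Big(1-\frac3q-\frac{64}q\Big)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}.$$
The algorithm does at least as well as this expectation. ∎

Theorem IV.1 follows by taking $\Delta=1$ and the $n+2$ cuts of the given order. The exponent of $n$ is $2^{(1/\varepsilon)^{O(1/\varepsilon)}}$, one exponential more than [10] needs for singletons.

## V. Geometric Results

Now let the arms be distinct points of $\{0,\dots,\Phi-1\}^d$, with $\Phi\ge2$ and the $\ell_\infty$ metric, and let the cravings be arbitrary. The *$\varepsilon$-dilated instance* replaces each $S$ by the set of arms within distance $\varepsilon\operatorname{diam}(S)$ of $S$.

**Theorem V.1.** *For fixed $d$ and $\varepsilon$, a randomized algorithm running in time $\mathrm{poly}(n,N,\Phi)$ finds a schedule whose expected value in the $\varepsilon$-dilated instance is at least $1-3\varepsilon$ times the original optimum.*

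*Proof:* Let $\kappa=\lceil(1+\log_2(d/\varepsilon^2))/\varepsilon\rceil$ and draw $s$ uniformly from $\{1,\dots,\kappa\}$. Take nested grids of sides $1,2^s,2^{s+\kappa},\dots$, up to the first side that is at least $d\Phi/\varepsilon$. Give them a common uniformly random integer shift. Their nonempty cells, with a root added, form a tree of depth $O(\log\Phi)$ in which nodes have at most $\Delta=2^{\kappa d}$ children.

Keep singleton cravings unchanged. For a craving $S$ of diameter $r\ge1$, let $g'$ be the least side exceeding $\max\{1,\varepsilon r\}$, and let $g$ be the preceding side. If the $g'$-grid splits $S$, delete $S$. Otherwise replace it by the set of arms in the $g$-cells that meet it. This set is contained in the dilation of $S$.

We have $g'<dr/\varepsilon$ with probability at most $\varepsilon$. When $g'\ge dr/\varepsilon$, the grid splits $S$ with probability at most $dr/g'\le\varepsilon$. By (1) and Lemma II.1, the new instance has expected optimum at least $(1-2\varepsilon)\mathrm{OPT}$.

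Every craving is now a union of sibling cells. Given $x$, sort all siblings by increasing frequency and list the arms depth-first. Then $\bar S$ consists of at most $\Delta$ siblings, and the last and heaviest of them is contained in $S$. So this order is $\Delta$-compact.

Apart from the two idle cuts, a cut of a depth-first order is specified by an arm and a set of siblings at each level above it. There are $n2^{O(\Delta\log\Phi)}=n\Phi^{O(1)}$ such cuts. Apply Proposition IV.6 to this list. By (1), passing to the dilated instance cannot lower the value of its output. ∎

## VI. Hardness Results

Some restriction on the cravings is necessary. If every $H_S(t)=\min\{t,k\}$, then (1) shows that OPT is the largest number of cravings that $k$ arms can meet. Approximating this number within $1-1/e+\varepsilon$ is NP-hard [7]. Since any instance can be placed on a line, the dilation in Theorem V.1 cannot be removed.

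For two taxonomies, that static problem is a min-cost flow, routed down one tree and up the other. The scheduling problem is nevertheless hard. As in [2], we encode colors by phases.

**Theorem VI.1.** *Unless P = NP, there is no PTAS when the cravings form the union of two taxonomies.*

*Proof:* For some $\eta>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least an $\eta$ fraction of the edges monochromatic [8]. Put $\beta=\eta/1000$. Take $Q=\lceil2/\beta\rceil$ disjoint copies of the input graph, with $K$ edges in total.

For each edge $e=uv$, create a set $X_e$ of 15 arms, split into three groups $X_{e,u},X_{e,v},X_{e,*}$ of five. The first taxonomy consists of the singletons, the groups and the sets $X_e$. The second has a craving $Y_v$ for each vertex, containing one arm from each of its five groups $X_{e,v}$. Let $H_S(t)=\min\{t,15K/|S|\}$. There are $N\le20K$ cravings, and a periodic schedule has value $\sum_Sc_\sigma(S,15K/|S|)$.

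Suppose $\chi$ is a proper coloring by $\mathbb Z_3$. Use a period of 15 *rounds* of $K$ steps. Each round visits the edges in a fixed order, one copy of the graph after another. At $e=uv$, assign the five rounds congruent to $\chi(u)$ to the five arms of $X_{e,u}$. Do the same for $v$, and give the remaining rounds to $X_{e,*}$. Choose these assignments so that the five arms of each $Y_v$ receive different rounds.

Every craving of the first taxonomy is then evenly spaced and earns $1$ per step. Each $Y_v$ has gaps at most $3K+K/Q$ and earns at least $1-1/Q$. So $\mathrm{OPT}\ge N-\beta K/2$.

Conversely, suppose a periodic schedule has value at least $N-\beta K$. Starting at a uniformly random time, mark off 30 rounds of $K$ steps. A *miss* is a craving $S$ together with $15/|S|$ consecutive marked rounds in which it is not served. The expected number of misses is at most $30\beta K$. Fix a start with $M\le30\beta K$ misses.

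Call an edge *clean* if none of its 19 cravings has a miss and $X_e$ is served exactly once per round. In each round, the sets $X_e$ served more than once are no more numerous than those not served. So at most $2M$ edges are unclean.

At a clean edge, any three consecutive rounds use all three groups, and any 15 use all 15 arms. Its groups therefore repeat with period 3 and its arms with period 15.

Call a vertex *clean* if its five edges are clean and $Y_v$ has no miss. At most $5M$ vertices are unclean. For a clean vertex, the rounds serving $Y_v$ occupy at most five residues modulo 15 and meet every three cyclically consecutive residues. They must form one class modulo 3, which we take as the color of $v$.

Adjacent clean vertices get different colors, because their groups at the common edge occupy different classes. Coloring the other vertices arbitrarily leaves at most $25M\le750\beta K<\eta K$ monochromatic edges.

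Thus, by Lemma II.1, no-instances have $\mathrm{OPT}\le N-\beta K$. The ratio between the two cases is at most $1-\beta/40$. ∎
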